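# The Optimal Number of Measurements for Restricted Isometry on Real Rank-One Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sharp recovery condition $\delta_{tr}<t/(4-t)$ allows a restricted isometry of low order, provided that its constant is small. We ask how many measurements a small constant costs. For orders $k\ge2$, a trace argument shows that the Gaussian count $kn/\delta^2$ is optimal. At order one over the reals that argument fails, and Hurwitz–Radon maps beat the Gaussian count in some regimes. We prove that for fixed $\delta$ and large matrices of bounded aspect ratio, no map beats it by more than an absolute factor: $\delta_1\le\delta$ forces at least $n/(100\delta^2)$ measurements. Consequently the condition $\delta_{tr}<t/(4-t)$ costs $\Theta(rn/t)$ measurements at every order $tr\ge1$. The proof rests on a dimension-free inverse theorem for positive semidefinite matrices that are close to plus or minus their partial transpose.

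## I. Introduction

Let $\mathcal A:\mathbb R^{m\times n}\to\mathbb R^q$ be linear, with $m\le n$. A standard way to estimate a low-rank matrix from noisy data $b$ is the program of Recht, Fazel and Parrilo [1],
$$\min_X\|X\|_*\quad\text{s.t.}\quad\|\mathcal A(X)-b\|_2\le\epsilon .$$
Its guarantees are usually stated through the following constants.

**Definition I.1.** The restricted isometry constant $\delta_k$ of $\mathcal A$ is the least $\delta\ge0$ such that
$$(1-\delta)\|X\|_F^2\le\|\mathcal A(X)\|_2^2\le(1+\delta)\|X\|_F^2$$
whenever $\operatorname{rank}X\le k$. We write $q_k(m,n,\delta)$ for the least $q$ for which some map has $\delta_k\le\delta$.

Conditions that ensure recovery of rank $r$ include $\delta_{4r}<\sqrt2-1$ [2], $\delta_r<1/3$ for $r\ge2$ [3], and $\delta_{tr}<\sqrt{(t-1)/t}$ for $t\ge4/3$ [4]. Following the vector result of Zhang and Li [5], Huang, Wang, Zhang and Wang [6] obtained the sharp condition
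$$\delta_{tr}<\frac t{4-t},\qquad 0<t<\frac43. \tag{I.1}$$
See [7] for recent work on these thresholds. In (I.1) the order may be far below the rank, at the price of a small constant. It is natural to ask what that price is in measurements, down to the last order $tr=1$.

Gaussian maps give $q_k=O(kn/\delta^2)$ [2], [8]. Bounds of the same form are known for randomizing quantum channels [9], [10]. For $k\ge2$, Welch's trace argument [11] gives a matching lower bound, and it also works at $k=1$ for complex matrices.

Real matrices at order one are different, because $\delta_1$ does not change when $2\times2$ minors of $X$ are added to $\|\mathcal A(X)\|_2^2$. For example, the map $X\mapsto(\operatorname{tr}X,(X_{ij}-X_{ji})_{i<j})$ has $\delta_1=0$, although it cannot distinguish $e_1e_1^\top$ from $e_2e_2^\top$. The recovery theorem of [6] must therefore be read with $tr\ge2$, as its proof requires.

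Such cancellation can also save measurements. The Hurwitz–Radon construction [12] gives
$$q_1(m,2^m,0)=2^m,\qquad q_1(n,n,0)=O(n^2/\log n). \tag{I.2}$$
The case $\delta=0$ is Hurwitz's problem on sums of squares. The published lower bounds for $q_1(n,n,0)$ known to us are linear in $n$ [12]. The variant with integer coefficients needs $\Omega(n^{6/5})$ squares [13], the variant with complex coefficients needs only $O(n^{1.62})$ [14], and the answer depends on the field [15]. These results concern exact identities and do not address a fixed $\delta>0$.

We show that $q_1(n,n,\delta)=\Theta(n/\delta^2)$, with absolute constants, for every fixed $\delta\in(0,1)$ and all large $n$. The reason is that enough cancellation to beat this count would force $\mathcal A$ to stretch some rank-one matrix by a factor of order $\sqrt n$.

Several ideas in the proof come from elsewhere. Symmetric extensions are from [16], and taking powers before rounding is in the spirit of [17]. The Cauchy–Schwarz step in (II.4) is a form of the operator inequality in [18]. Lemma II.3 tests a symmetric eigenvector against its best rank-one approximation. We recall this device, under the name argmax rounding, from work of Jeronimo, Wu and Xu on quantum de Finetti theorems, and we claim no novelty for that lemma.

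Section II contains the lemmas. The results are stated in Section III and proved in Section IV, and Section V concludes.

## II. Preliminaries

All spaces are real, Euclidean and finite-dimensional, and $\|\cdot\|$ is the operator norm. For an operator $Y=\sum_{a,b}Y_{ab}\otimes E_{ab}$ on $R\otimes Z$, the partial transpose and partial trace are
$$Y^\Gamma=\sum_{a,b}Y_{ba}\otimes E_{ab},\qquad \operatorname{tr}_ZY=\sum_aY_{aa}.$$

We call the indices of a tensor its *legs*. A *cut* is a nonempty proper set $J$ of legs. The matrix $T_J$ has its rows indexed by the legs in $J$ and its columns by the others. Put
$$\nu(T)=\max_J\|T_J\|.$$
If $T$ has at least three legs, let $\mu(T)$ be the largest value of $\nu$ obtainable by contracting one leg of $T$ with a unit vector. Both $\nu$ and $\mu$ are norms.

A *gluing* $S\circ T$ contracts one or more legs of $S$ with legs of $T$. The remaining legs are *free*. A tensor is *$C$-split at $J$* if it is a gluing of two *halves* $S_1,S_2$, with free legs $J$ and $J^c$ respectively, such that $\nu(S_1)\nu(S_2)\le C$. The inner legs joining the halves may have any dimension.

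**Lemma II.1.**

(a) If $S$ and $T$ each keep a free leg, then $\nu(S\circ T)\le\nu(S)\nu(T)$. If each keeps two, then
$$\mu(S\circ T)\le\max\{\mu(S)\nu(T),\ \nu(S)\mu(T)\}.$$

(b) If $T$ is $C$-split at $J$ and its legs have dimension at most $n$, then $\|T_J\|_*\le Cn$. The sum of tensors that are $C$-split and $C'$-split at $J$ is $(C+C')$-split at $J$.

(c) Let $S$ be $C$-split at $J$. If no leg in $J$ is glued and $T$ keeps a free leg, then $S\circ T$ is $C\nu(T)$-split at $J$.

(d) Let $S$ be $C$-split with halves $S_1,S_2$, and let $T$ be $C'$-split with halves $T_1,T_2$. Suppose that one glued pair of legs joins $S_1$ to $T_1$, and another joins $S_2$ to $T_2$. If the free legs of $S\circ T$ carried by $S_1$ and $T_1$ form a cut, then $S\circ T$ is $CC'$-split at that cut.

**Proof.** (a) After exchanging a cut $J$ with its complement if necessary, $J$ contains a free leg of $S$ and $J^c$ contains a free leg of $T$. Then $(S\circ T)_J=(S'\otimes I)(I\otimes T')$. Here $S'$ is the flattening of $S$ whose rows are its legs in $J$, and $T'$ is the flattening of $T$ whose columns are its legs in $J^c$. Both come from cuts, which proves the first bound. For the second, contract one leg with a unit vector and apply the first.

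(b) Each half has a leg of dimension at most $n$, so $\|S_i\|_F\le\sqrt n\,\nu(S_i)$. Also $\|T_J\|_*\le\|S_1\|_F\|S_2\|_F$. For the sum, merge the inner legs of each splitting into one leg, and rescale so that its halves have equal $\nu$. Then take direct sums along the inner leg. Each new half has $\nu\le\sqrt{C+C'}$.

(c), (d) Take the halves $S_1$ and $S_2\circ T$ in (c), and $S_1\circ T_1$ and $S_2\circ T_2$ in (d). Part (a) applies because the old inner legs remain free in these gluings. In (d), a glued pair joining $S_1$ to $T_2$ or $S_2$ to $T_1$ becomes an additional inner leg. ∎

**Lemma II.2.** For $C,\eta>0$ there is a polynomial $\varphi$, with $\varphi(0)=0$ and $0\le\varphi\le1$ on $[0,C^2]$, such that the following holds for every $n$. If $T,S$ are matrices of the same size with $\|T\|\le C$ and $\|S\|_*\le Cn$, then
$$\|\varphi(TT^\top)T-T\|_F\le\|T-S\|_F+\eta\sqrt n .$$

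**Proof.** Take $\varphi(x)=1-(1-x/C^2)^d$ and put $E=T-\varphi(TT^\top)T$. For large $d=d(C,\eta)$ we have $\|E\|\le\eta^2/C$. Hence
$$\|E\|_F^2\le\langle E,T\rangle=\langle E,T-S\rangle+\langle E,S\rangle\le\|E\|_F\|T-S\|_F+\eta^2n ,$$
and the claim follows. ∎

**Lemma II.3.** Let $X_s$ be finitely many symmetric operators on a space $\mathcal R$, and put
$$\sigma^2=\max_{\|u\|_2=1}\sum_s\langle u,X_su\rangle^2 .$$
Let $X_s^{(i)}$ act as $X_s$ on the $i$th factor of $\mathcal R^{\otimes3}$. Then
$$\sum_s\sum_{i}(X_s^{(i)})^2\preceq\sum_s\sum_{i<j}(X_s^{(i)}-X_s^{(j)})^2+3\sigma^2I .$$

**Proof.** We must show that the largest eigenvalue $\lambda$ of
$$\sum_s\Big(2\sum_{i<j}X_s^{(i)}X_s^{(j)}-\sum_i(X_s^{(i)})^2\Big)$$
is at most $3\sigma^2$. The corresponding eigenprojector $P$ commutes with permutations of the factors. Therefore $F(U_1,U_2,U_3)=\operatorname{tr}P(U_1\otimes U_2\otimes U_3)$ is a symmetric trilinear form on matrices, and $F(I,I,I)>0$.

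Let $U$ maximize $F(U,U,U)$ subject to $\|U\|_F=1$, and rescale $F$ so that the maximum is $1$. Expanding
$$F(U+xY,U+xY,U+xY)\le\|U+xY\|_F^3$$
to second order in $x$ gives
$$F(Y,U,U)=\langle U,Y\rangle,\qquad 2F(Y,Y,U)\le\|Y\|_F^2+\langle U,Y\rangle^2 .$$
The eigenvalue equation for $P$ now yields
$$\lambda=\sum_s\big(6F(X_sU,X_sU,U)-3F(X_s^2U,U,U)\big)\le3\sum_s\big(\operatorname{tr}X_sUU^\top\big)^2 .$$
The matrix $UU^\top$ is a convex combination of matrices $uu^\top$ with $\|u\|_2=1$. By convexity, the last sum is at most $\sigma^2$. ∎

For a symmetric operator $f$ on $R\otimes Z$, let $f_i$ be its copy acting on $Z$ and the $i$th factor of $R^{\otimes N}\otimes Z$. Put
$$\lambda_N(f)=\Big\|\frac1N\sum_{i=1}^Nf_i\Big\| .$$
Averaging over subsets shows that $\lambda_N(f)$ is nonincreasing in $N$.

**Lemma II.4.** For each $\beta>0$ there is $N_0$ such that, for each $N\ge N_0$, some $\varepsilon_0(\beta,N)>0$ has the following property in all dimensions. If
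$$0\preceq f\preceq I,\qquad\|f^\Gamma\|\le1,\qquad\|\operatorname{tr}_Zf\|\le N^\beta,\qquad\lambda_N(f)\ge N^{-1/8},$$
then $\langle u\otimes v,f(u\otimes v)\rangle\ge\varepsilon_0$ for some unit vectors $u,v$.

**Proof.** Let $\varepsilon$ be the maximum of this expression over unit $u,v$. Fix an integer $d>4\beta+1$ and put $P=2^d$. Throughout, $N$ is large in terms of $\beta$.

*Symmetrization.* One of the operators $g=(f\pm f^\Gamma)/2$ satisfies $\lambda_N(g)\ge\frac12N^{-1/8}$. It is symmetric, $\|g\|\le1$, and $g_{ab}^\top=g_{ba}=\pm g_{ab}$. For unit $u,v$ we have $\|f(u\otimes v)\|_2^2\le\varepsilon$ and
$$\|f^\Gamma(u\otimes v)\|_2=\|(I\otimes v^\top)f(u\otimes I)\|_F\le\|f^{1/2}(I\otimes v)\|\,\|f^{1/2}(u\otimes I)\|_F\le\sqrt{\varepsilon N^\beta}.$$
Together with $f^2\preceq f$, this gives
$$\|g(I\otimes v)\|\le\sqrt{\varepsilon N^\beta},\qquad\sum_{a,b}g_{ab}^\top g_{ab}\preceq N^\beta I. \tag{II.1}$$

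*Choice of scale.* Write $\lambda_D=\lambda_D(g)$. There is an integer $D\ge\sqrt N$ such that $M=3PD\le N$ and $\lambda_M\ge\lambda_D/(3P)$. Otherwise, iterating from $D=\lceil\sqrt N\rceil$ would give $\lambda_N\le6P/\sqrt N$.

Work on $R^{\otimes M}\otimes Z$. Divide $\{1,\dots,M\}$ into blocks $B_1,\dots,B_{3P}$ of size $D$, and put
$$h_j=\frac1{\lambda_DD}\sum_{i\in B_j}g_i,\qquad\zeta=\frac2{\lambda_D\sqrt D}\le4N^{-1/8}.$$
Then $\|h_j\|=1$. If $\Omega\succeq0$ is invariant under permutations of the factors in $B_j\cup B_l$, then
$$\operatorname{tr}\Omega(h_j-h_l)^2\le\zeta^2\operatorname{tr}\Omega. \tag{II.2}$$
To see this, pair each $i\in B_j$ with an $i'\in B_l$ and expand the square of $\sum_i(g_i-g_{i'})$. Each cross term changes sign when one pair is swapped, so it contributes zero. Each of the $D$ remaining terms has norm at most $4$.

The operator $h=\frac1{3P}\sum_jh_j$ has an eigenvalue $\lambda$ with $1/(3P)\le|\lambda|\le1$. Let $\omega$ be the corresponding eigenprojector divided by its trace, and let $\rho=\operatorname{tr}_Z\omega$. Both are permutation invariant. Define
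$$\|Y\|_\rho^2=\operatorname{tr}Y(\rho\otimes I)Y^\top=\sum_{a,b}\operatorname{tr}Y_{ab}\rho Y_{ab}^\top,\qquad a_p=\|h_1h_2\cdots h_p\|_\rho .$$
Any $p$ distinct blocks give the same value $a_p$. Left multiplication by a contraction does not increase $\|\cdot\|_\rho$, so $a_p$ is nonincreasing. By (II.1),
$$a_1\le2N^{\beta/2+1/8}. \tag{II.3}$$
For even $p$, the entries $(h_1\cdots h_p)_{ab}$ are symmetric operators. Indeed, they are sums of tensor products of $p$ operators that are all symmetric or all antisymmetric.

*A lower bound for $a_P$.* By (II.2),
$$\|(h_j-\lambda)\omega^{1/2}\|_F=\|(h_j-h)\omega^{1/2}\|_F\le\zeta .$$
Put $X=h_1\cdots h_P$ and $X'=h_{P+1}\cdots h_{2P}$. Telescoping gives $\operatorname{tr}\omega XX'\ge\lambda^{2P}-2P\zeta$.

Write $\omega=\sum_\phi\phi\phi^\top$ and $\phi=\sum_a\phi_a\otimes e_a$, so that $\rho=\sum_{\phi,a}\phi_a\phi_a^\top$. The entries of $X$ commute with those of $X'$. By Cauchy–Schwarz,
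$$\operatorname{tr}\omega XX'=\sum_{\phi,a,b,c}\langle X'_{bc}\phi_a,X_{ab}\phi_c\rangle\le a_P^2. \tag{II.4}$$
Thus $a_P\ge\frac12(3P)^{-P}$ for large $N$.

*An upper bound for $a_P$.* Let $p\le P$ be even, and now put $X=h_1\cdots h_p$ and $X'=h_{p+1}\cdots h_{2p}$. Then
$$X-X'=\sum_{j=1}^ph_1\cdots h_{j-1}(h_j-h_{p+j})Y_j,\qquad Y_j=h_{p+j+1}\cdots h_{2p}.$$
For $j\le p/2$, discard the contractions on the left and apply (II.2) to $\Omega=Y_j(\rho\otimes I)Y_j^\top$. This bounds the $j$th term by $\zeta a_{p-j}\le\zeta a_{p/2}$.

For $j>p/2$, first apply $\Gamma$. It preserves $\|\cdot\|_\rho$ and changes each factor only by a sign. It also reverses the product, since entries of different factors commute. The same argument then gives the bound $\zeta a_{j-1}\le\zeta a_{p/2}$. Hence $\|X-X'\|_\rho\le p\zeta a_{p/2}$.

Apply Lemma II.3 to the symmetric operators $X_{ab}$ on $\mathcal R=R^{\otimes pD}$, using three disjoint groups of $p$ blocks. Taking the trace against $\rho$ gives $a_p^2\le\|X-X'\|_\rho^2+\sigma_p^2$, where
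$$\sigma_p=\max_{\|u\|_2=1}\|X_u\|_F,\qquad X_u=(u^\top\otimes I)X(u\otimes I).$$
By (II.1) we have $\|X_u\|\le\sqrt{\varepsilon N^\beta}/\lambda_D$ and
$$\|X_u\|_*\le\|h_1(u\otimes I)\|_F\,\|h_p(u\otimes I)\|_F\le N^\beta/\lambda_D^2 .$$
So $\sigma_p^2\le\sigma^2:=8\sqrt\varepsilon\,N^{3\beta/2+3/8}$, and
$$a_p\le p\zeta a_{p/2}+\sigma .$$
Iterate this over $p=2,4,\dots,P$, using $P\zeta\le\frac12$ and (II.3). We obtain
$$\tfrac12(3P)^{-P}\le a_P\le2(4P)^dN^{(4\beta+1-d)/8}+2\sigma .$$
The exponent of $N$ is negative, so $\sigma\ge\frac18(3P)^{-P}$ for large $N$. This bounds $\varepsilon$ from below in terms of $\beta$ and $N$. ∎

**Lemma II.5** (Gordon [8]). Let $\Sigma$ be a closed subset of the unit sphere, with Gaussian width $w=\mathbb E\max_{x\in\Sigma}\langle g,x\rangle$. Let $\mathcal G$ be a standard Gaussian matrix with $q$ rows, and let $\ell_q\ge\sqrt{q/2}$ be the mean length of a standard Gaussian vector in $\mathbb R^q$. Then
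$$\mathbb E\min_{x\in\Sigma}\|\mathcal Gx\|_2\ge\ell_q-w,\qquad\mathbb E\max_{x\in\Sigma}\|\mathcal Gx\|_2\le\ell_q+w .$$

## III. Main results

**Theorem III.1.** For every integer $k\ge1$, every $0<\delta<1$ and every $\gamma\ge1$, there is $n_0$ such that
$$\frac{kn}{100\,\delta^2}\le q_k(m,n,\delta)\le\Big\lceil\frac{32\,kn}{\delta^2}\Big\rceil$$
whenever $n\ge n_0$ and $n/\gamma\le m\le n$.

**Remark III.1.** The new statement is the lower bound for $k=1$. The other bounds are standard and are included for completeness.

**Remark III.2.** At $k=1$, restrictions on both shape and size are necessary. By the first formula in (I.2), the lower bound fails for small $\delta$ when $n=2^m$. By the second, it fails for large square matrices when $\delta=n^{-1/2}$. In contrast, the proof for $k=2$ needs only $m\ge\delta^{-2}$.

**Corollary III.1.** Let $0<t<4/3$ and let $tr$ be a positive integer. For all large $n$, the least number of measurements with which a map on $\mathbb R^{n\times n}$ can satisfy (I.1) lies between $rn/(15t)$ and $\lceil512\,rn/t\rceil$. In particular, $\delta_1<1/(4r-1)$ costs $\Theta(r^2n)$ measurements.

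The lower bound comes from the following inverse theorem. Its constant $\varepsilon$ does not depend on the dimension.

**Theorem III.2.** For every $\alpha>0$ there is $\varepsilon>0$ with the following property. Let $K\succeq0$ act on $\mathbb R^n\otimes\mathbb R^n$, and suppose that $K$ and both of its partial traces have norm at most $1$. Suppose also that, for one choice of sign,
$$\|K\|_F^2\ge\alpha n,\qquad\|K\pm K^\Gamma\|_F\le\tfrac14\|K\|_F .$$
Then $\langle u\otimes v,K(u\otimes v)\rangle\ge\varepsilon$ for some unit vectors $u,v$.

## IV. Proofs of main results

**Proof of Theorem III.2.** Suppose the theorem fails for some $\alpha$. Then there is a sequence of matrices $K$ satisfying the hypotheses, along which
$$\max_{\|u\|_2=\|v\|_2=1}\langle u\otimes v,K(u\otimes v)\rangle\to0 .$$
All tensors below depend on the position in this sequence, but constants and polynomials do not. Call a tensor *tame* if $\nu=O(1)$ and $\mu=o(1)$. Call it *split* at a cut if it is $O(1)$-split there. We will construct an operator that contradicts Lemma II.4.

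*Step 1: a four-leg tensor split at every pair.* View a four-leg tensor as a matrix with row legs $1,2$ and column legs $3,4$. Call a splitting at $\{1,3\}$ *parallel* and one at $\{1,4\}$ *crossed*. Transposition preserves both types. Lemma II.1 gives the following rules for a product of two tame matrices.

- The product is tame and is split at $\{1,2\}$.
- If the factors have splittings of the same type, the product has a parallel splitting.
- If they have splittings of different types, the product has a crossed splitting.

The same rules apply with any pair $J$ as the row legs. So if $T$ is tame and $\varphi(0)=0$, the tensor $\varphi(T_JT_J^\top)T_J$ is tame, is split at $J$, and remains split at every pair where $T$ was split.

Regard $K^{1/2}$ as a tensor with two row legs and one column leg. The hypotheses give $\nu(K^{1/2})\le1$, and our assumption gives $\mu(K^{1/2})=o(1)$. Hence $K$ is tame, $\nu(K)\le1$, and $K$ is split at $\{1,2\}$.

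Put $\kappa=\|K\|_F$ and $\eta=\sqrt\alpha/32$. The symmetric matrix $S=\mp K^\Gamma$ is tame and has a crossed splitting. It satisfies $\|S\|\le1$ and $\|K-S\|_F\le\kappa/4$.

Choose an even polynomial $\chi$ with $\chi(0)=0$ such that $|\chi'|\le1$ and $|\chi(x)-|x||\le\eta^2/2$ on $[-1,1]$. It can be obtained by integrating an odd polynomial approximation of the sign function. Then $S'=\chi(S)$ has a parallel splitting.

Expansion in eigenbases of $S$ and $K$ gives $\|\chi(S)-\chi(K)\|_F\le\|S-K\|_F$. Moreover $(\chi(x)-x)^2\le\eta^2x$ on $[0,1]$. Since $K\succeq0$ and $\operatorname{tr}K\le n$, it follows that
$$\|K-S'\|_F\le\kappa/4+\eta\sqrt n .$$

We now use Lemma II.2 twice, with the nuclear norm bound supplied by Lemma II.1(b). Apply it to $K$ at the cut $\{1,4\}$, comparing with $S$, and call the result $W_1$. Apply it to $W_1$ at $\{1,3\}$, comparing with $S'$, and call the result $W$. Then
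$$\|W_1-K\|_F\le\kappa/4+\eta\sqrt n,\qquad\|W-W_1\|_F\le\kappa/2+3\eta\sqrt n .$$
Thus $W$ is tame, is split at every pair, and satisfies $\|W\|_F\ge\kappa/8\ge\sqrt{\alpha n}/8$.

*Step 2: a six-leg tensor split at every pair.* For $J=\{1,2\},\{2,3\},\{1,3\}$, apply Lemma II.2 with $T=S=W_J$. We obtain contractions $G_J=\varphi(W_JW_J^\top)$, acting on the legs in $J$, with
$$\|G_JW-W\|_F\le\|W\|_F/6 .$$
By the product rules, each $G_J$ is a tame four-leg tensor that is split at every pair.

Let $\psi=G_{12}G_{23}G_{13}$, an operator on $(\mathbb R^n)^{\otimes3}$. By telescoping,
$$\|\psi\|_F\,\nu(W)\ge\|\psi W\|_F\ge\|W\|_F/2 ,$$
so $\|\psi\|_F^2\ge cn$ for a constant $c>0$. As a six-leg tensor, $\psi$ is a triangle: any two of the $G_J$ share one leg, and each has two free legs. It is tame by Lemma II.1(a).

It is also split at every pair of legs. If both legs lie on one vertex of the triangle, separate that vertex from the other two. Otherwise they lie on different vertices $G,G'$. Split each of $G,G'$ so that one half carries the chosen leg and the leg shared by $G$ and $G'$. Glue these two halves to each other, and glue the other two halves to the third vertex. Lemma II.1(a) bounds $\nu$ for both results.

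Group the legs into three pairs $(a_1,a_2)$, $(b_1,b_2)$, $(c_1,c_2)$. Embed the legs of the $i$th pair into the $i$th summand of $H=\mathbb R^n\oplus\mathbb R^n\oplus\mathbb R^n$. Then sum over the six permutations of the pairs. The summands are orthogonal, so all the properties above persist.

Put $R=H\otimes H$. After rescaling, we have a tame symmetric tensor $\psi\in R^{\otimes3}$, split at every pair of its six legs, with
$$\nu(\psi)\le1,\qquad\tau:=\|\psi\|_F^2\ge c'n$$
for a constant $c'>0$.

*Step 3: a map from $R$ to $R\otimes R$ that can be iterated.* Regard $\psi$ as a map from the pair $a$ to the pairs $b,c$, and put $\rho=\psi^\top\psi$. Then $0\preceq\rho\preceq I$ and $\operatorname{tr}\rho=\tau$. Also $\operatorname{tr}\sqrt\rho=O(n)$ by Lemma II.1(b).

The Taylor polynomials $\pi$ of $x^{-1/2}$ at $x=1$ are positive on $[0,1]$ and increase to $x^{-1/2}$. By Dini's theorem, $\sqrt x\,(1-x\pi(x)^2)\to0$ uniformly on $[0,1]$. We may therefore fix $\pi$ such that
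$$w=\pi(\rho),\qquad V=\psi w,\qquad e=V^\top V=w\rho w$$
satisfy $0\preceq e\preceq I$ and $\operatorname{tr}\rho(I-e)\le\tau/100$.

The splitting of $\psi$ at $\{a_1,b_1\}$ gives $\rho$ a parallel splitting. Hence, by Lemma II.1, $V$ is tame and is split at $\{a_1,b_1\}$, $\{b_1,c_1\}$ and $\{b_1,c_2\}$.

Define $\mathcal C(X)=\operatorname{tr}_cVXV^\top$. We claim that
$$\operatorname{tr}\mathcal C^j(\rho)\ge0.98^j\,\tau\qquad\text{for even }j\ge2. \tag{IV.1}$$
Put $\Lambda(X)=\operatorname{tr}_c\psi X\psi^\top$ and $\mathcal S(X)=w^{1/2}Xw^{1/2}$, so that $\mathcal C=\Lambda\mathcal S^2$. We have $\langle Y,\Lambda X\rangle=\langle\psi,(X\otimes Y\otimes I)\psi\rangle$. Since $\psi$ is symmetric, $\mathcal M=\mathcal S\Lambda\mathcal S$ is self-adjoint.

For $\xi=\mathcal S(\rho)$ we have $\|\xi\|_F^2=\operatorname{tr}\rho e\le\tau$ and
$$\langle\xi,\mathcal M\xi\rangle=\langle\psi,(e\otimes e\otimes I)\psi\rangle\ge\tau-2\operatorname{tr}\rho(I-e)\ge0.98\,\tau .$$
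Finally, $\operatorname{tr}\mathcal C^j(\rho)\ge\langle e,\mathcal C^j\rho\rangle=\langle\xi,\mathcal M^j\xi\rangle$. Jensen's inequality gives (IV.1).

*Step 4: the operator for Lemma II.4.* Let $j\ge2$ be even and $N=2^{j-1}$. The constants $C_i\ge1$ below do not depend on $j$.

Form a chain $\Psi$ consisting of $\psi$ followed by $j$ copies of $V$. The pair $b$ of each tensor is glued to the pair $a$ of the next. Let $Z=H$ be the leg $a_1$ of the initial $\psi$. Let $J$ consist of the leg $b_1$ of the last $V$ together with $Z$.

By Lemma II.1(a) and (d), $\Psi$ is $C_1^j$-split at $J$ and $\nu(\Psi)\le C_1^j$. For each fixed $j$, we also have $\mu(\Psi)=o(1)$. The operator $\Sigma=\Psi_J\Psi_J^\top$ on $H\otimes Z$ satisfies
$$\operatorname{tr}\Sigma=\operatorname{tr}\mathcal C^j(\rho)\ge0.98^j\tau,\qquad\operatorname{tr}\sqrt\Sigma\le3nC_1^j .$$
Let $\Pi$ project onto the eigenvectors of $\Sigma$ with eigenvalue at least $C_2^{-j}$. The remaining eigenvalues sum to at most $C_2^{-j/2}\operatorname{tr}\sqrt\Sigma$. So for a sufficiently large constant $C_2$,
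$$\operatorname{tr}\Pi\Sigma\ge\tfrac12\,0.98^j\tau,\qquad\Pi\preceq C_2^j\Sigma. \tag{IV.2}$$

Put $\mathcal E=\operatorname{tr}_{b_2}\circ\,\mathcal C$, and define the operator
$$f_0=(\mathcal E^*\otimes\mathrm{id})(\Pi)$$
on $R\otimes Z$. The adjoint $\mathcal E^*$ is completely positive, and $\mathcal E^*(I)=e\preceq I$. Hence $0\preceq f_0\preceq I$. By (IV.2), for unit $u,v$,
$$\|\operatorname{tr}_Zf_0\|\le C_2^j\nu(\Psi)^2\le N^\beta,\qquad\langle u\otimes v,f_0(u\otimes v)\rangle\le C_2^j\mu(\Psi)^2, \tag{IV.3}$$
where $\beta>0$ is independent of $j$.

Next we bound $f_0^\Gamma$. The tensor of $\mathcal E^*$ consists of two copies of $V$ glued along $b_2,c_1,c_2$. Mark the free legs of the second copy with primes, and split the two copies as
$$\{a_1,a_2,b_2,c_2\}\mid\{b_1,c_1\},\qquad\{b_1',c_2\}\mid\{a_1',a_2',b_2,c_1\}.$$
The first halves are joined by $c_2$ and the second halves by $c_1$. By Lemma II.1(d), the glued tensor is split at $\{a_1,a_2,b_1'\}$. Therefore
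$$\mathcal E^*(Y)=\sum_sL_sY^\top M_s^\top,\qquad\Big\|\sum_sL_sL_s^\top\Big\|^{1/2}\Big\|\sum_sM_sM_s^\top\Big\|^{1/2}\le C_3$$
for suitable matrices $L_s,M_s$. It follows that
$$f_0^\Gamma=\sum_s(L_s\otimes I)\,\Pi^\top(M_s\otimes I)^\top,\qquad\|f_0^\Gamma\|\le C_3. \tag{IV.4}$$

It remains to bound $\lambda_N(f_0)$. Fix $\theta\succeq0$ on $R$ with trace one. The map
$$X\mapsto VXV^\top+\operatorname{tr}\big((I-e)X\big)\,\theta\otimes\theta$$
is completely positive and preserves traces. Each of its two marginals equals $\mathcal C$ plus a completely positive map.

Let $\omega_0$ be the operator on $R\otimes Z$ obtained from the rank-one operator of the vector $\psi\in R^{\otimes3}$ by tracing out all legs except $b_1,b_2,a_1$. Starting from $\omega_0/\tau$, apply the displayed map to $R$, then to both outputs, and so on for $j-1$ levels. This gives a positive semidefinite operator of trace one on $R^{\otimes N}\otimes Z$.

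Each of its $N$ marginals on $R\otimes Z$ dominates $\tau^{-1}(\mathcal C^{j-1}\otimes\mathrm{id})(\omega_0)$. Since $(\mathcal E\mathcal C^{j-1}\otimes\mathrm{id})(\omega_0)=\Sigma$, we get
$$\lambda_N(f_0)\ge\tau^{-1}\operatorname{tr}\Pi\Sigma\ge\tfrac12\,0.98^j. \tag{IV.5}$$

Because $0.98>2^{-1/8}$, we can fix an even $j$ with $N\ge N_0(\beta)$ and $0.98^j/(2C_3)\ge N^{-1/8}$. By (IV.3)–(IV.5), $f=f_0/C_3$ satisfies the hypotheses of Lemma II.4 throughout the sequence. That lemma and (IV.3) give
$$0<\varepsilon_0(\beta,N)\le C_2^j\mu(\Psi)^2=o(1),$$
a contradiction. ∎

**Proof of Theorem III.1.** A map with $\delta_k<1$ is injective on matrices supported on $k$ fixed rows, so $q\ge kn$. This proves the lower bound for $\delta\ge1/10$. In the next two parts we assume $\delta<1/10$.

*Lower bound for $k=1$.* Suppose that $\delta_1\le\delta$ and $q<n/(100\delta^2)$. Define $q\times n$ matrices by $A_iv=\mathcal A(e_iv^\top)$, and let
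$$G=\mathcal A^*\mathcal A=\sum_{i,j}E_{ij}\otimes A_i^\top A_j .$$
Since $G$ has rank at most $q$,
$$\|G\|_F\ge\frac{\operatorname{tr}G}{\sqrt q}\ge\frac{0.9\,mn}{\sqrt q}>9\delta m\sqrt n. \tag{IV.6}$$
Apply the restricted isometry property to $uv^\top$ with $u=e_i$ and with $u=(e_i\pm e_j)/\sqrt2$. It gives
$$\|A_i^\top A_i-I\|\le\delta,\qquad\|A_i^\top A_j+A_j^\top A_i\|\le2\delta\quad(i\ne j).$$
Hence, once $m\ge64/\delta^2$,
$$\|G+G^\Gamma\|_F\le2\sqrt{mn}+2\delta m\sqrt n\le\tfrac94\delta m\sqrt n\le\tfrac14\|G\|_F .$$

For every unit $u$ we have $\|\sum_iu_iA_i\|^2\le2$. It follows that $G$ and both of its partial traces have norm at most $2n$. Extend $K=G/(2n)$ by zeros to $\mathbb R^n\otimes\mathbb R^n$. By (IV.6), $\|K\|_F^2\ge(\delta/\gamma)^2n$.

Theorem III.2 with $\alpha=(\delta/\gamma)^2$ now gives unit vectors $u,v$ with $\langle u\otimes v,K(u\otimes v)\rangle\ge\varepsilon$. But the restricted isometry property bounds this quantity by $(1+\delta)/(2n)$. This is impossible for $n>1/\varepsilon$.

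*Lower bound for $k\ge2$.* Put $a=\lfloor k/2\rfloor\ge k/3$, and take $s=\lfloor m/a\rfloor$ disjoint groups of $a$ rows. Let $G$ be the Gram matrix of $\mathcal A$ on matrices supported on these rows. Each of the $s^2$ blocks of $G-I$ has size $an\times an$ and norm at most $\delta$. Thus
$$\frac{0.9\,san}{\sqrt q}\le\|G\|_F\le\sqrt{san}+\delta s\sqrt{an}.$$
Once $s\ge\delta^{-2}$, this gives $q\ge an/(5\delta^2)\ge kn/(15\delta^2)$.

*Upper bound.* The unit matrices of rank at most $k$ have Gaussian width at most $\sqrt k(\sqrt m+\sqrt n)\le2\sqrt{kn}$. For $q\ge32kn/\delta^2$, this is at most $\delta\ell_q/2$. Taking extrema over this set, Lemma II.5 gives
$$\mathbb E\big[(1+\delta/2)\min\|\mathcal GX\|_2-(1-\delta/2)\max\|\mathcal GX\|_2\big]\ge0 .$$
So some nonzero realization satisfies
$$\frac{\max\|\mathcal GX\|_2^2}{\min\|\mathcal GX\|_2^2}\le\Big(\frac{1+\delta/2}{1-\delta/2}\Big)^2\le\frac{1+\delta}{1-\delta}.$$
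A scalar multiple of it has $\delta_k\le\delta$. ∎

**Proof of Corollary III.1.** Take $k=tr$ in Theorem III.1. For the lower bound use $\delta=t/(4-t)$, noting that $(4-t)^2/100\ge1/15$. For the upper bound use $\delta=t/4$. ∎

## V. Conclusion

For fixed $\delta$ and large real matrices of bounded aspect ratio, restricted isometry of order $k$ costs $\Theta(kn/\delta^2)$ measurements for every $k\ge1$. The cancellations available at order one save at most a constant factor. Lowering the order in (I.1) therefore raises the cost in proportion to $1/t$, all the way to $tr=1$.

We have not estimated $n_0$ or optimized the constants. It remains open how quickly the aspect ratio may grow, or $\delta$ may decrease, before constructions such as (I.2) overtake Gaussian maps.
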